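\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Lb}{\mathbb L}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\veps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}
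\renewcommand{\thecondition}{\Alph{condition}}

\title{Smooth solutions to the power utility problem in degenerate and
infinite-dimensional markets with unbounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unconstrained maximization of the expected utility $x^a/a$ of
terminal wealth in an incomplete market. The coefficients depend on time and on
a possibly degenerate state diffusion, driven by a finite-dimensional Brownian
motion.

Suppose first that the state solves a Lipschitz evolution equation in a Hilbert
space. Suppose also that its coefficients, the market price of risk and the
projection on the traded risks have $k\ge2$ continuous derivatives of polynomial
growth, or of exponential growth if the volatility of the state is bounded. Then
the value function is $k$ times Fr\'echet differentiable and solves the HJB
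equation classically. This holds everywhere for $a<0$. For $0<a<1$ it holds
wherever the value for some larger power is locally bounded, and local
boundedness for the power $a$ itself is not enough. Multi-asset forward variance
models of Bergomi type with non-singular kernels are covered.

For a non-explosive finite-dimensional state and smooth coefficients, no growth
condition is needed. On an open set where H\"ormander's condition holds, the
value function is smooth if and only if it is finite almost everywhere. The same
is true along every integral manifold of the state equation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Merton \cite{Me69,Me71} reduced portfolio choice in a Markovian market to a
Hamilton-Jacobi-Bellman (HJB) equation, and expressed the optimal portfolio
through the derivatives of the value function. In incomplete markets, the
existence of these derivatives is usually deduced from ellipticity.

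The main theorem of Aktar and Taflin \cite[Theorem 2.4]{AT} is of this kind. It
asserts that, for a power utility, the value function is $C^{1,2}$ and the
optimal control is unique. The state is finite-dimensional and uniformly
elliptic, the drifts have square-root growth, and the volatility and the market
price of risk are bounded. The motivation given in \cite{AT} is the portfolio
problem in forward variance models. These lie outside the hypotheses: the state
is a curve, the noise is degenerate, and the market price of risk is typically
log-normal.

The aim of this article is to prove smoothness in a class of markets which
contains both the markets of \cite{AT} and forward variance models.
\begin{itemize}
\item \textbf{Financial Market (FM)}\\
The agent trades a bank account paying no interest and $n$ risky assets. Their
drift and volatility are functions of time and of a diffusion $Z$ in a Hilbert
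space of finite or infinite dimension. Prices may be among the coordinates of
$Z$. The diffusion coefficient of $Z$ may have any rank.
\end{itemize}
As in \cite{AT}, the utility is $x^a/a$, the noise is finite-dimensional, and
there are no constraints and no consumption. Theorem \ref{thm:main} contains two
regularity statements.

The first concerns Lipschitz state equations in any dimension, with $C^k$ data
whose derivatives grow polynomially (exponentially, if the volatility of $Z$ is
bounded). The value function is then $C^k$ in the state. It is a classical
solution if $k\ge2$, and also if $k=1$ in the finite-dimensional elliptic case
with H\"older dependence on time. For $a<0$ nothing else is assumed. For $a>0$,
the value for some larger power must be locally bounded. Corollary \ref{cor:AT}
recovers the theorem of \cite{AT} under fewer hypotheses. Example \ref{ex:fv}
treats forward variance models, and Example \ref{ex:sharp} shows that the larger
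power cannot be replaced by $a$.

The second concerns smooth data in finite dimension, with no condition at
infinity except non-explosion. Under H\"ormander's condition, a value function
which is finite almost everywhere is $C^\infty$. Without that condition, the
same holds along integral manifolds. For an analytic non-explosive state
equation and $a<0$, the HJB equation therefore holds at every interior point,
with derivatives taken along the vector fields of the model (Corollary
\ref{cor:analytic}).

Classical solutions for non-degenerate factors were obtained in
\cite{Za,Ph,Nagai,AT}. See also \cite{GHH} for consumption over an infinite
horizon, and \cite{Ch} for unbounded solutions of semilinear HJB equations.
Solutions for fractional and Volterra volatility, such as \cite{FH,HW,Gn}, use
an affine structure or a linearizing transformation. They allow singular
kernels, which we do not.

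For HJB equations in Hilbert spaces, the method of backward stochastic
differential equations (BSDEs) of \cite{FT} gives mild solutions with one
derivative. It was extended to quadratic Hamiltonians with bounded data in
\cite{BC}, and to unbounded data with additive noise in \cite{MR}. Regularity
$C^{1,1}$ is studied in \cite{dFSW}, and mild solutions for lifted Volterra
equations in \cite{BdF}.

The work closest to our first statement is that of Larsen, Mostovyi and
\v{Z}itkovi\'c \cite{LMZ}; see also \cite{MS}. For $a<0$, they expand the value
to second order along a linear perturbation of the market price of risk, under
integrability conditions on the optimizer. The change of measure used below and
the H\"older exponent $1-1/a$ appear in their paper. Here the expansion is of
any order, the traded directions vary with the state, and no condition on the
optimizer is imposed. Our second statement is a nonlinear analogue of Bony's
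convergence theorem for hypoelliptic equations \cite{Bo}. For H\"ormander
systems without drift, smoothness of continuous weak solutions under quadratic
growth is due to Xu and Zuily \cite{XZ}. Existence and uniqueness of the
optimizer are known in great generality \cite{KS,KK}, as is its description by a
BSDE \cite{HIM,Nu}. We reprove them because we need the convergence of a
particular approximation.

In Section \ref{sec:HJB} the Hamiltonian is regularized in a monotone way. The
key estimate, Lemma \ref{lem:apriori}, bounds the density of the associated
optimal measure in some $L^r$, $r>1$, uniformly in the cut-off. In Section
\ref{sec:hilbert} all derivatives are estimated under that measure, and their
convergence is proved. Section \ref{sec:local} gives the local argument under
H\"ormander's condition, and Section \ref{sec:ex} the examples. Appendix
\ref{app} treats differentiation of the regularized problem.

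\medskip
\noindent\textbf{Notations:}
The adjoint of an operator $\Sigma$ is $\Sigma'$. Fr\'echet derivatives in the
state are written $f_z$, $f_{zz}$ or $\nabla^jf$. The stochastic exponential of
$\int\nu\cdot dW$ is $\Ec(\nu)$. Constants $C$ may change from line to line.

The spaces $\Sb^p$, $\Hb^p$, $\Lb^p$ consist of the progressively measurable
processes $f$ for which $\sup_s|f_s|$, $(\int_0^T|f_s|^2ds)^{1/2}$,
$\int_0^T|f_s|ds$, respectively, belong to $L^p(\PP)$. Elements of $\Sb^p$ are
continuous. Their intersections over $2\le p<\infty$ are $\Sb$, $\Hb$, $\Lb$.
Boundedness, convergence and differentiability in these intersections are
understood for every $p$.

\section{The mathematical model and main result}\label{sec:model}

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with its completed
filtration $(\Fc_s)$. Let $E$ be a separable Hilbert space, $\Dc\subset E$ an
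open set, and $A$ the generator of a strongly continuous semigroup on $E$. For
$(t,z)\in[0,T]\times\Dc$, the state $Z=Z^{t,z}$ is the mild solution of
\begin{equation}\label{eq:Z}
dZ_s=(AZ_s+b(s,Z_s))\,ds+\Sigma(s,Z_s)\,dW_s\quad(s\ge t),
\qquad Z_s=z\quad(s\le t).
\end{equation}
The prices satisfy $dS^i_s=S^i_s(\mu^i(s,Z_s)ds+\sigma^i(s,Z_s)\cdot dW_s)$ for
$1\le i\le n$. All coefficients are continuous. The matrix $\sigma$ has rows
$\sigma^i$, and $M=\sigma\sigma'$ is assumed invertible. The market price of
risk and the orthogonal projection on the traded risks are
\[
\theta=\sigma'M^{-1}\mu,\qquad \Pi=\sigma'M^{-1}\sigma .
\]

Put $\omega(z)=e^{|z|}$ if $\Sigma$ is bounded, and $\omega(z)=1+|z|$ otherwise.
A function on $[0,T]\times E$ belongs to $\Gc^k$ if its $z$-derivatives of
orders $0,\dots,k$ exist, are jointly continuous in norm, and are bounded by
$C\omega(z)^C$ for some $C$. We always assume one of Conditions \ref{cA} and
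\ref{cB}.

\begin{condition}[any dimension; $k\ge1$ is an integer]\label{cA}\
\begin{itemize}
\item[\ref{cA}$_1$)] $\Dc=E$, the functions $b,\Sigma$ belong to $\Gc^k$, and
$b_z,\Sigma_z$ are bounded.
\item[\ref{cA}$_2$)] The functions $\theta,\Pi$ belong to $\Gc^k$.
\end{itemize}
\end{condition}

\begin{condition}[any growth]\label{cB}
$E=\R^d$, $A=0$, and $b,\Sigma,\theta,\Pi$ are $C^\infty$ on $[0,T]\times\Dc$.
From every initial point, the solution of \eqref{eq:Z} exists and stays in $\Dc$
on $[t,T]$.
\end{condition}

In both cases $Z$ is continuous, pathwise unique and has the flow property.
Moreover, $(t,z)\mapsto Z^{t,z}$ is continuous for uniform convergence in
probability. The next condition is used only to supplement Condition \ref{cA}
when $k=1$.

\begin{condition}[local ellipticity]\label{cC}
$E=\R^d$, the functions $b,\Sigma,\theta,\Pi$ are locally H\"older continuous in
$(t,z)$, and $\Sigma\Sigma'$ is invertible at every point.
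\end{condition}

Write $\theta_s=1_{s\ge t}\,\theta(s,Z_s)$ and $\Pi_s=\Pi(s,Z_s)$. An admissible
control is a progressively measurable vector $\pi$ of fractions of wealth,
vanishing before $t$, such that $\phi=\sigma'\pi$ satisfies
$\int_0^T|\phi_s|^2ds<\infty$ a.s. We identify $\pi$ with $\phi$, which is
subject only to $\Pi\phi=\phi$. One unit of initial wealth grows to
\[
V_s=\exp\int_0^s\Big(\phi\cdot(dW+\theta\,dr)-\tfrac12|\phi|^2dr\Big).
\]
These wealth processes form a convex set. For $a\in(-\infty,1)\setminus\{0\}$
the value function is
\begin{equation}\label{eq:value}
v(t,x,z)=\sup_\pi\E\Big[\frac{(xV_T)^a}{a}\Big]=\frac{x^a}{a}\,e^{u(t,z)} .
\end{equation}
This defines $u=u_a$, whose sign is opposite to that in \cite{AT}. Put
$\kappa=a/(1-a)\in(-1,\infty)$.

\begin{remark}\label{rem:bounds}
Since $V\Ec(-\theta)=\Ec(\phi-\theta)$ is a supermartingale, H\"older's
inequality gives
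\begin{equation}\label{eq:dual}
v(t,1,z)\le\frac1a\Big(\E\big[\Ec_T(-\theta)^{-\kappa}\big]\Big)^{1-a}.
\end{equation}
The expectation is positive, and lower semicontinuous in $(t,z)$ by Fatou's
lemma. Hence, for $a<0$, the function $u\le0$ is locally bounded. For $a>0$ we
have $0\le u\le\infty$, and $u_a/a$ is nondecreasing in $a$ by Jensen's
inequality.
\end{remark}

Define the relatively open \emph{subcritical set} $\Oc_a$ as follows. If $a<0$,
then $\Oc_a=[0,T]\times\Dc$. If $a>0$, it is the set of points having a
neighbourhood on which $u_{\bar a}$ is bounded for some $\bar a\in(a,1)$.

\begin{remark}\label{rem:O}
For $a>0$, by the Cauchy-Schwarz inequality, the square of the expectation in
\eqref{eq:dual} is at most $\E\exp\big((2\kappa^2+\kappa)\int_0^T|\theta_s|^2ds\big)$.
So $\Oc_a=[0,T]\times\Dc$ for every $a$ if $\theta$ is bounded. By
\eqref{eq:gauss}, the same holds under Condition \ref{cA} if $\Sigma$ is bounded
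and $\sup_t|\theta(t,z)|=o(|z|)$ at infinity.
\end{remark}

The HJB equation for $u$, whose terminal value is $u(T,\cdot)=0$, is
\begin{equation}\label{eq:HJB}
\Lc u+H(t,z,Xu)=0,\qquad
H(t,z,\zeta)=\frac12|\zeta|^2+\frac\kappa2|\theta(t,z)+\Pi(t,z)\zeta|^2,
\end{equation}
where $Xu=\Sigma'u_z$ and
$\Lc u=u_t+(Az+b)\cdot u_z+\frac12\mathrm{Tr}(\Sigma'u_{zz}\Sigma)$.
The associated feedback formula is
\begin{equation}\label{eq:feedback}
\hat\pi_s=\frac1{1-a}\,\big(M^{-1}(\mu+\sigma Xu)\big)(s,Z_s),\qquad s\ge t.
\end{equation}

For a relatively open $\Oc\subset[0,T]\times E$, we write $f\in C^{0,k}(\Oc)$ if
three properties hold. Each $f(t,\cdot)$ is $k$ times continuously Fr\'echet
differentiable. The functions $\nabla^jf$, $0\le j\le k$, are locally bounded on
$\Oc$. They are continuous in $(t,z)$ when evaluated on fixed directions. In
finite dimension this is the usual class.

Under Condition \ref{cB}, the components $X_1,\dots,X_m$ of $X$ are vector
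fields, and $\Lc=X_0+\frac12\sum_{i\ge1}X_i^2$ for a vector field $X_0$ with
$X_0t=1$. An \emph{integral manifold} is an embedded submanifold $U$ of
$(0,T)\times\Dc$ whose tangent space at each point is the span of
$X_0,\dots,X_m$ and their iterated brackets. An open set is an integral manifold
exactly when the parabolic H\"ormander condition holds on it. Equation
\eqref{eq:HJB} makes sense on any integral manifold, since it contains only
tangential derivatives.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cA} or Condition \ref{cB}.
\begin{enumerate}
\item If $u(t,z)<\infty$, which is always the case for $a<0$, there is a unique
optimal control $\hat\pi$.
\item Under Condition \ref{cA}, $u\in C^{0,k}(\Oc_a)$, and $\hat\pi$ satisfies
\eqref{eq:feedback} a.e.\ on $\{(s,Z_s)\in\Oc_a\}$. If $k\ge2$, then $u_t$
exists and \eqref{eq:HJB} holds at every $(t,z)\in\Oc_a$ with
$z\in\mathrm{Dom}(A)$. If $k=1$ and Condition \ref{cC} holds, then $u$ is a
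$C^{1,2}(\Oc_a)$ solution of \eqref{eq:HJB}.
\item Under Condition \ref{cB}, let $U$ be an integral manifold, and suppose
that $u<\infty$ a.e.\ for the volume measure of $U$. Then $u|_U$ is finite, is
$C^\infty$ and solves \eqref{eq:HJB}. If a Borel set $\Uc$ is covered by such
manifolds, then $\hat\pi$ satisfies \eqref{eq:feedback} a.e.\ on
$\{(s,Z_s)\in\Uc\}$.
\end{enumerate}
\end{theorem}

In the model of \cite{AT}, $E$ is finite-dimensional, $A=0$, and the first $n$
coordinates of $Z$ are the logarithms of the prices. Moreover,
\[
\Sigma=\begin{pmatrix}\sigma_1&\sigma_2\\0&\mathrm I\end{pmatrix},\qquad
\sigma=(\sigma_1,\sigma_2),\qquad \mu^i=b^i+\tfrac12|\sigma^i|^2 .
\]

\begin{coro}\label{cor:AT}
In this model, let $b,\sigma$ be $C^1$ with bounded $z$-derivatives, and let
$\sigma$ and $(\sigma_1\sigma_1')^{-1}$ be bounded. If $a<0$, or if
$\sup_t|\theta(t,z)|=o(|z|)$, then $u\in C^{1,2}([0,T]\times E)$ and
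\eqref{eq:feedback} is the unique optimal control. If $\theta$ is bounded, so is
$\sigma'\hat\pi$.
\end{coro}

All these hypotheses, including boundedness of $\theta$, are among those of
\cite{AT}. The last assertion places $\hat\pi$ in the smaller class of
exponentially integrable controls used there. So Corollary \ref{cor:AT} contains
\cite[Theorem 2.4]{AT}.

\begin{coro}\label{cor:analytic}
Assume Condition \ref{cB}, with $b,\Sigma$ real analytic on $(0,T)\times\Dc$.
Suppose that $a<0$, or more generally that $u$ is finite. Then $X_0u$, $X_iu$
and $X_i^2u$ exist and satisfy \eqref{eq:HJB} at every point of
$(0,T)\times\Dc$, and \eqref{eq:feedback} is the unique optimal control.
\end{coro}

\section{The semi-linear HJB equation and its regularization}\label{sec:HJB}

A \emph{driver} is a random polynomial
$F_s(\zeta)=\frac12\zeta\cdot\Gamma_s\zeta+g_s\cdot\zeta+c_s$, with $\Gamma$
symmetric. We identify it with $(\Gamma,g,c)\in\Sb\times\Hb\times\Lb$, and call
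it bounded if these three processes are uniformly bounded. We use two classical
results.

First, for a bounded driver, the equation
\begin{equation}\label{eq:BSDE}
Y_s=\int_s^TF_r(\zeta_r)\,dr-\int_s^T\zeta_r\cdot dW_r
\end{equation}
has a solution with $Y$ bounded and $\int\zeta\cdot dW$ in BMO. Both norms, and
hence the $\Hb^p$ norms of $\zeta$, are controlled by the bound on the driver
\cite{Ko,BC}.

Second, if $\int\nu\cdot dW$ is in BMO, then $d\Q=\Ec_T(\nu)d\PP$ is a
probability measure. For some $r>1$ we have $d\Q/d\PP\in L^r(\PP)$ and
$d\PP/d\Q\in L^r(\Q)$, with $r$ and both norms controlled by the BMO norm
\cite[Chapters 2 and 3]{Ka}.

It follows that, for $f\in\Lb$, the linear equation
$y_s=\int_s^T(\nu\cdot\varsigma+f)dr-\int_s^T\varsigma\cdot dW$ has a unique
solution $(y,\varsigma)=\Rc_\nu f$ in $\Sb\times\Hb$. It is given by the
martingale representation
\begin{equation}\label{eq:linear}
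y_s+\int_0^sf\,dr=\E^\Q\Big[\int_0^Tf\,dr\,\Big|\,\Fc_s\Big]
=y_0+\int_0^s\varsigma\cdot(dW-\nu\,dr).
\end{equation}
For each $p$ there are $\bar p$ and $C$, controlled by the BMO norm, such that
$\|\Rc_\nu f\|_{\Sb^p\times\Hb^p}\le C\|f\|_{\Lb^{\bar p}}$.

Take two bounded drivers $F,\tilde F$, and put $\nu=\Gamma\zeta+g$ and
$\delta\zeta=\tilde\zeta-\zeta$. Subtracting the two equations gives
\begin{align}
(\tilde Y-Y,\delta\zeta)
&=\Rc_{\nu+\Gamma\delta\zeta/2}\big[(\tilde F-F)(\tilde\zeta)\big]\label{eq:diff1}\\
&=\Rc_\nu\big[(\tilde F-F)(\tilde\zeta)
 +\tfrac12\delta\zeta\cdot\Gamma\delta\zeta\big].\label{eq:diff2}
\end{align}
Formula \eqref{eq:diff1} yields uniqueness and comparison. It also yields
Lipschitz dependence on the driver within a uniformly bounded family.

Let $K(t,z,\zeta)$ be a quadratic polynomial in $\zeta$ whose coefficients
$\Gamma,g,c$ are bounded continuous functions of $(t,z)$. To an initial point
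$(t,z)$ we attach the driver
\begin{equation}\label{eq:markov}
F_s=\big(\Gamma(s,Z_s),\ 1_{s\ge t}\,g(s,Z_s),\ 1_{s\ge t}\,c(s,Z_s)\big).
\end{equation}
On $[t,T]$, equation \eqref{eq:BSDE} can be solved in the filtration of the
increments of $W$ after $t$. So on $[0,t]$ we have $\zeta=0$, and $Y$ is a
constant $u^K(t,z)$. The function $u^K$ is bounded, and it is continuous by
\eqref{eq:diff1}. Uniqueness and the flow property give, as usual,
$Y_s=u^K(s,Z_s)$ for $s\ge t$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:bounded}
Assume \ref{cA}$_1$), and let the coefficients of $K$ be bounded and in $\Gc^k$.
Then $z\mapsto(Y,\zeta)$ is $C^k$ into $\Sb\times\Hb$, the function $u^K$ is in
$C^{0,k}([0,T]\times E)$, and $\zeta_s=Xu^K(s,Z_s)$ a.e.\ for $s\ge t$. If
$k\ge2$ and $z\in\mathrm{Dom}(A)$, then $u^K(\cdot,z)$ is $C^1$ and
$\Lc u^K+K(t,z,Xu^K)=0$.
\end{lemma}

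Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$
on $[2,\infty)$. For $R\ge1$ define
\[
H^R(t,z,\zeta)=\frac12|\zeta|^2
+\frac\kappa2\,\chi\Big(\frac{|\theta|^2}{R}\Big)\,|\theta+\Pi\zeta|^2 .
\]
Its coefficients are bounded, and it is monotone in $R$. Its Hessian in $\zeta$
is at least $\gamma\mathrm I$, where $\gamma=\min(1,1+\kappa)>0$. Let $F^R$,
$(Y^R,\zeta^R)$ and $u^R$ correspond to $K=H^R$. Dropping the index $R$ where no
confusion arises, put
\[
\chi_s=\chi\big(|\theta(s,Z_s)|^2/R\big),\quad \eta=\theta+\Pi\zeta,\quad
\nu=\zeta+\kappa\chi\eta,\quad \Lambda=\Ec(\nu),\quad d\Q=\Lambda_Td\PP .
\]
This $\nu$ is the one in \eqref{eq:diff2}. For any control, expanding the
logarithms of both sides gives
\begin{equation}\label{eq:key}
V_s^a\,e^{Y_s-Y_0}=\Ec_s(\zeta+a\phi)\,
\exp\int_0^s\Big(\frac\kappa2(1-\chi)|\eta|^2
-\frac{a(1-a)}2\Big|\phi-\frac{\eta}{1-a}\Big|^2\Big)dr .
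\end{equation}
Let $V^R$ be the wealth of the control $\phi^R=\chi\eta/(1-a)$. For this control
\eqref{eq:key} becomes
\begin{equation}\label{eq:VR}
(V^R_T)^a=e^{u^R(t,z)}\Lambda_T\,
\exp\Big(\frac\kappa2\int_0^T\chi(1-\chi)|\eta|^2dr\Big).
\end{equation}

\begin{lemma}\label{lem:apriori}\
\begin{enumerate}
\item The number $u^R(t,z)$ lies between $0$ and $u(t,z)$, and is monotone in
$R$.
\item If $a<0$, then $\E[\Lambda_T^{1-1/a}]\le e^{u(t,z)/a}$. If
$0<a<\bar a<1$, then $\E[\Lambda_T^{\bar a/a}]\le e^{u_{\bar a}(t,z)}$.
\item There are a constant $C$ depending only on $a$, and a random variable
$\Xi$ with $\E e^{\gamma\Xi/4}\le1$, such that
\[
\frac\gamma8\int_0^T|\zeta|^2ds\le u^R(t,z)+C\int_0^T|\theta|^2ds+\Xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Monotonicity and the sign of $u^R$ follow by comparison, since the driver
$\frac12|\zeta|^2$ has the solution $0$. Taking expectations in \eqref{eq:VR}
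gives $e^{u^R}/a\le\E[(V_T^R)^a]/a\le e^u/a$.

2. If $a>0$, then \eqref{eq:VR} gives $\Lambda_T\le(V_T^R)^a$, and the claim
follows from the definition of $u_{\bar a}$. If $a<0$, put
$r=1-1/a=-1/\kappa$. Then $r\nu-(r-1)\zeta=\zeta-\chi\eta$ and
\[
-\frac r2|\nu|^2+(r-1)F^R(\zeta)+\frac12|\zeta-\chi\eta|^2
=-\frac{1+\kappa}2\chi(1-\chi)|\eta|^2\le0 .
\]
Hence $\Lambda_T^r\,e^{(r-1)Y_0}\le\Ec_T(\zeta-\chi\eta)$, and so
$\E\Lambda_T^r\le e^{u^R/a}\le e^{u/a}$.

3. Insert $F^R(\zeta)\ge\frac\gamma4|\zeta|^2-C|\theta|^2$ in \eqref{eq:BSDE},
and take $\Xi=\int_0^T\zeta\cdot dW-\frac\gamma8\int_0^T|\zeta|^2ds$. Then
$e^{\gamma\Xi/4}=\Ec_T(\gamma\zeta/4)$.
\end{proof}

We shall return from $\Q$ to $\PP$ by the elementary inequality
\begin{equation}\label{eq:contig}
\PP(\Omega_0)\le\PP(\Lambda_T<\delta)+\delta^{-1}\Q(\Omega_0),
\qquad\Omega_0\in\Fc_T,\ \delta>0 .
\end{equation}
Along any family for which $\int_0^T|\nu|^2ds$ is bounded in $\PP$-probability,
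so is $\sup_s|\log\Lambda_s|$. By \eqref{eq:contig}, boundedness and convergence
to zero in probability under the varying measures $\Q$ then imply the same under
$\PP$.

\begin{prop}\label{prop:verif}
The functions $u^R$ converge pointwise to $u$. If $u(t,z)<\infty$, then
$(Y^R,\zeta^R)$ converges in probability in $C[0,T]\times L^2(0,T)$. The limit
$(Y,\zeta)$ solves \eqref{eq:BSDE} with $\chi\equiv1$, and $Y_s=u(s,Z_s)$ for
$s\ge t$. The unique optimal control is $\hat\phi=(\theta+\Pi\zeta)/(1-a)$.
\end{prop}

\begin{proof}
If $u^R(t,z)\to\infty$, then $u(t,z)=\infty$ by Lemma \ref{lem:apriori}.
Otherwise $u^R(t,z)$ has a finite limit, by that lemma and Remark
\ref{rem:bounds}. We assume this from now on.

1. \emph{Convergence.} By Lemma \ref{lem:apriori}, $\int|\zeta^R|^2$ and
$\int|\nu^R|^2$ are bounded in probability. Label two cut-offs $R,\tilde R$ so
that $\tilde F\ge F$. By \eqref{eq:diff2} and \eqref{eq:linear},
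\[
\frac\gamma2\,\E^\Q\int_0^T|\zeta^{\tilde R}-\zeta^R|^2ds
\le|u^{\tilde R}(t,z)-u^R(t,z)| .
\]
By \eqref{eq:contig}, $\zeta^R$ is Cauchy in probability in $L^2(0,T)$. We can
therefore pass to the limit in \eqref{eq:BSDE}. The limit satisfies
\eqref{eq:key} with $\chi\equiv1$. Let $\hat V$ be the wealth of $\hat\phi$, and
put $\hat\Lambda=\Ec(\zeta+a\hat\phi)$. Then $V_T^R\to\hat V_T$ in probability
and $\hat V_T^a=e^{Y_0}\hat\Lambda_T$.

2. \emph{The case $a>0$.} By \eqref{eq:key}, $\E V_T^a\le e^{Y_0}$ for every
control. Thus $u\le Y_0=\lim u^R\le u$. By \eqref{eq:VR}, the family $V^R$ is
maximizing. There is $c_a>0$ such that
\[
\Big(\frac{x+y}2\Big)^a-\frac{x^a+y^a}2\ge c_a\,(x^{a/2}-y^{a/2})^2,
\qquad x,y\ge0 .
\]
Indeed, by homogeneity take $y=1\ge x$; the left side is positive for $x<1$ and
vanishes exactly to second order at $x=1$. Since the wealth processes form a
convex set, $(V_T^R)^{a/2}$ is Cauchy in $L^2$. Hence $\E\hat V_T^a=e^u$.

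3. \emph{The case $a<0$.} We have $e^u\le\E\hat V_T^a\le e^{Y_0}$. Given a
wealth process $V$, put $V^\veps=\veps+(1-\veps)V$. Let $\tau_R$ be the first
time at which $|\theta_s|^2\ge R$, capped at $T$. By \eqref{eq:key},
$(V^\veps)^ae^{Y^R}$ is a bounded submartingale up to $\tau_R$. As $Y^R\le0$, we
get $e^{u^R}\le\E(V^\veps_{\tau_R})^a$. Letting $R\to\infty$ gives
$e^{Y_0}\le(1-\veps)^a\,\E V_T^a$. Hence $e^{Y_0}=e^u=\E\hat V_T^a$.

4. In both cases $\hat\phi$ is optimal and $\E\hat\Lambda_T=1$. As the initial
point was arbitrary, $u^R\to u$ everywhere, which gives $Y_s=u(s,Z_s)$. If
$\phi$ is also optimal, then $V_T=\hat V_T$ by strict concavity. From
$\Pi(\zeta+a\hat\phi)=\hat\phi-\theta$ we obtain
$\hat\Lambda V/\hat V=\Ec(\zeta+a\hat\phi+\phi-\hat\phi)$. This positive local
martingale ends at $\hat\Lambda_T$, which has mean one. It is therefore the
martingale $\hat\Lambda$, and $\phi=\hat\phi$.
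\end{proof}

This proves point 1 of Theorem \ref{thm:main}.

\section{Existence of a classical solution in any dimension}\label{sec:hilbert}

Assume Condition \ref{cA}, and fix a point of $\Oc_a$. By Remark
\ref{rem:bounds} and Lemmas \ref{lem:apriori} and \ref{lem:flow}, it has a
bounded neighbourhood $\Oc\subset\Oc_a$ with the following property. There is
$r>1$ such that, for all $p$,
\begin{equation}\label{eq:uniform}
\|\Lambda_T\|_{L^r(\PP)}\le C,\qquad
\|\zeta\|_{\Hb^p}+\|\nu\|_{\Hb^p}\le C_p,
\qquad (t,z)\in\Oc,\ R\ge1 .
\end{equation}
By H\"older's inequality, uniform bounds on all $\PP$-moments then give uniform
bounds on all $\Q$-moments. We have no such transfer in the opposite direction.
For this reason the derivatives are estimated under $\Q$ only.

Let $h_1,\dots,h_k$ lie in the unit ball of $E$. For $I\subset\{1,\dots,k\}$,
let $\partial_I$ be the derivative in the initial state $z$ along the directions
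$h_i$, $i\in I$.

\begin{lemma}\label{lem:moments}
For every $I$ and $p$, the quantities $|\partial_Iu^R(t,z)|$ and
$\E^\Q(\int_0^T|\partial_I\zeta|^2ds)^p$ are bounded uniformly in $R$, in
$(t,z)\in\Oc$ and in the directions.
\end{lemma}

\begin{proof}
The case $I=\emptyset$ follows from Lemma \ref{lem:apriori} and
\eqref{eq:uniform}. For $I\ne\emptyset$, Lemma \ref{lem:bounded} allows us to
differentiate \eqref{eq:BSDE}. This gives
\begin{equation}\label{eq:fI}
(\partial_IY,\partial_I\zeta)=\Rc_\nu f_I,\qquad
f_I=\partial_I\big(F^R(\zeta)\big)-\nu\cdot\partial_I\zeta .
\end{equation}
By Leibniz's rule, $f_I$ is a finite sum of terms of the forms
\begin{equation}\label{eq:terms}
\partial_{J_1}\zeta\cdot(\partial_J\Gamma)\,\partial_{J_2}\zeta,\qquad
(\partial_Jg)\cdot\partial_{J_1}\zeta,\qquad\partial_Ic,
\qquad\text{with }J_1,J_2\subsetneq I .
\end{equation}
The coefficients of $H^R$ are in $\Gc^k$ with constants independent of $R$. By
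Lemma \ref{lem:flow}, the $\partial_JF^R$ are bounded in $\Sb\times\Hb\times\Lb$.
By \eqref{eq:uniform}, the corresponding bounds hold under $\Q$. By induction on
$|I|$ and H\"older's inequality, all $\Q$-moments of $\int_0^T|f_I|ds$ are
uniformly bounded. The claim follows from \eqref{eq:linear} and the
Burkholder-Davis-Gundy inequality under $\Q$, whose constants are universal.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $(R_j,t_j,z_j)$ and $(\tilde R_j,\tilde t_j,\tilde z_j)$ both tend to
$(\infty,t,z)$, with $(t,z)\in\Oc$. Let the directions, which are the same for
both sequences, depend on $j$. Suppose that either $t_j=\tilde t_j=t$ for all
$j$, or the directions are constant. Then, for every $I$,
\[
\partial_Iu^{\tilde R_j}(\tilde t_j,\tilde z_j)-\partial_Iu^{R_j}(t_j,z_j)
\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We suppress $j$ and mark the objects of the second sequence by a tilde. For
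every $J$,
\begin{equation}\label{eq:dF}
\partial_J\tilde F-\partial_JF\to0\quad\text{in }\Sb\times\Hb\times\Lb .
\end{equation}
Without the cut-offs this is Lemma \ref{lem:flow}. The cut-offs change nothing
outside events of vanishing probability, and all terms have bounded moments of
every order. So \eqref{eq:dF} holds. We prove the lemma by induction on $|I|$,
together with the assertion
\begin{equation}\label{eq:dzeta}
\int_0^T|\partial_I\tilde\zeta-\partial_I\zeta|^2ds\to0
\quad\text{in $\PP$-probability.}
\end{equation}

For $I=\emptyset$, formula \eqref{eq:diff2} gives
\[
\tilde Y_0-Y_0\ge\E^\Q\int_0^T(\tilde F-F)(\tilde\zeta)\,ds
+\frac\gamma2\,\E^\Q\int_0^T|\tilde\zeta-\zeta|^2ds .
\]
The first term on the right tends to zero by \eqref{eq:uniform} and
\eqref{eq:dF}. Exchanging the two sequences, we find $\tilde Y_0-Y_0\to0$. Hence
the last term tends to zero, and \eqref{eq:contig} gives \eqref{eq:dzeta}.
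Consequently $\tilde\nu-\nu\to0$ in $L^2(0,T)$ and
$\log\tilde\Lambda-\log\Lambda\to0$ uniformly, both in probability.

Let $I\ne\emptyset$. Put $\xi=\int_0^Tf_I\,ds$ and $N_s=\E^\Q[\xi|\Fc_s]$. By
Lemma \ref{lem:moments}, its proof and \eqref{eq:contig}, the variable
$\sup_s|N_s|$ and the pathwise norms of all factors in \eqref{eq:terms} are
bounded in $\PP$-probability. The induction hypothesis and \eqref{eq:dF} then
give $\tilde\Lambda_T\tilde\xi-\Lambda_T\xi\to0$ in probability. With
$2\veps=r-1$,
\[
\E|\Lambda_T\xi|^{1+\veps}
\le\big(\E\Lambda_T^r\big)^{1/2}\big(\E^\Q|\xi|^{2+2\veps}\big)^{1/2}\le C,
\]
and the same holds with tildes. So the convergence takes place in $L^1(\PP)$.
Since $\partial_IY_0=\E[\Lambda_T\xi]$, this is the assertion of the lemma for
$I$.

It also shows that the continuous $\PP$-martingale
$\tilde\Lambda\tilde N-\Lambda N$ tends to zero uniformly in probability. Hence
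$\tilde N-N$ does too, and the quadratic variation of that martingale tends to
zero in probability. Finally,
\[
d(\Lambda N)=\Lambda\,(\partial_I\zeta+N\nu)\cdot dW .
\]
Dividing the integrand by $\Lambda$ and subtracting $N\nu$ gives
\eqref{eq:dzeta}.
\end{proof}

\begin{proof}[Proof of point 2 of Theorem \ref{thm:main}]
Let $0\le i\le k$. By Lemma \ref{lem:cauchy}, $\nabla^iu^R(t,z)$ converges in
norm to some $\Phi_i(t,z)$, and $\Phi_0=u$. By Lemma \ref{lem:moments},
$\Phi_i$ is bounded on $\Oc$. Given $(t_j,z_j)\to(t,z)$, choose $R_j\to\infty$
with $|\nabla^iu^{R_j}-\Phi_i|(t_j,z_j)\to0$. Lemma \ref{lem:cauchy} then shows
that $\Phi_i$ is norm continuous in $z$, and jointly continuous on fixed
directions. Passing to the limit in the fundamental theorem of calculus along
segments gives $\nabla\Phi_i=\Phi_{i+1}$ for $i<k$. Thus $u\in C^{0,k}(\Oc_a)$.

The identity $\zeta^R_s=Xu^R(s,Z_s)$ passes to the limit on
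$\{(s,Z_s)\in\Oc_a\}$. With Proposition \ref{prop:verif}, this gives
\eqref{eq:feedback}.

Let $k\ge2$ and $z\in\mathrm{Dom}(A)$. Integrate the equation of Lemma
\ref{lem:bounded} for $u^R$ over a short time interval. By Lemma
\ref{lem:moments} and dominated convergence, the integrated form of
\eqref{eq:HJB} holds for $u$. Its integrand is continuous in time, so
\eqref{eq:HJB} holds pointwise.

Finally, let $k=1$ and assume Condition \ref{cC}. The function $f=H(\cdot,Xu)$
is continuous on $\Oc_a$. Take a closed cylinder in $\Oc_a$, with exit time
$\tau$. As $\zeta$ is bounded up to $\tau$, Proposition \ref{prop:verif} gives
\[
u(t,z)=\E\Big[u(\tau,Z_\tau)+\int_t^\tau f(s,Z_s)\,ds\Big].
\]
We use linear parabolic theory \cite[Chapters IV, V, VII]{Li}. The problem
$\Lc w=-f$, with $w=u$ on the lateral and terminal boundary, has a continuous
solution which is locally in $W^{1,2}_p$ for every $p<\infty$. By the
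It\^o-Krylov formula, $w=u$. So $u_z$, and with it $f$, is locally H\"older
continuous. Schauder theory gives $u\in C^{1,2}$. These local estimates hold up
to the initial time of the cylinder, since the equation is backward. They also
hold up to $t=T$, where $u=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:AT}]
The matrix $M^{-1}$ is bounded and $\mu$ is Lipschitz in $z$. So $\theta$ and
$\Pi$ are $C^1$, and they grow at most linearly together with their
$z$-derivatives. Conditions \ref{cA}, with $k=1$, and \ref{cC} hold. By Remark
\ref{rem:O}, $\Oc_a=[0,T]\times E$, and Theorem \ref{thm:main} applies.

If $\theta$ is bounded, then so are $\mu=\sigma\theta$, $\theta_z$ and $\Pi_z$,
and $H=H^R$ for large $R$. Consider \eqref{eq:fI} with $|I|=1$. The $\Sb^p$
norms of $\partial_IZ$ and the BMO norms of $\zeta$ and $\nu$ are bounded
uniformly over $[0,T]\times E$. Hence $u_z$ is bounded, and so is
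$\sigma'\hat\pi$.
\end{proof}

\section{Existence of a classical solution without growth conditions}
\label{sec:local}

Assume Condition \ref{cB}, and let $U$ be as in point 3 of Theorem
\ref{thm:main}. Since $X_0t=1$, near any point of $U$ the function $t$ and some
of the coordinates of $z$ form a chart $q=(t,y)$ of $U$. We work in an open ball
$B$ whose closure lies in such a chart. There the restricted vector fields
satisfy H\"ormander's condition, and $H^R=H$ for large $R$.

Let $\bar Z^q$ be a diffusion in the variable $y$, with smooth compactly
supported coefficients, whose space-time generator is $\Lc$ near $\bar B$. Let
$\tau$ be the exit time of $(s,\bar Z^q_s)$ from $B$. By the Stratonovich chain
rule and pathwise uniqueness, up to $\tau$ the process $(s,Z^q_s)$ stays in $U$
and has coordinates $(s,\bar Z^q_s)$.

We use two linear results. Both also apply to the formal adjoint $\Lc^*$, which
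is a H\"ormander operator plus a term of order zero.
\begin{itemize}
\item[(H)] There is $\veps>0$ such that, for a distribution $f$ and $s\in\R$,
$\Lc f\in W^{s,2}_\loc(B)$ implies $f\in W^{s+2\veps,2}_\loc(B)$ \cite{Ho}.
\item[(RS)] Let $1<p<\infty$ and $f,\Lc f\in L^p_\loc(B)$. Then
$X_i^2f\in L^p_\loc$ for $i\ge1$, and $f\in W^{\alpha,p}_\loc$ for some
$\alpha>0$ independent of $p$. The local norms are bounded by the $L^p$ norms of
$f$ and $\Lc f$ on larger compact sets \cite[Theorems 16 and 18]{RS}. For large
$p$, the same bound therefore holds for a local H\"older norm of $f$.
\end{itemize}
In (H) one also has $X_if\in W^{s+\veps,2}_\loc$ for $i\ge1$, by the usual energy
argument. Namely, let $P$ run through smoothing operators whose kernels have a
common compact support, and which are bounded as pseudodifferential operators of
order $s+\veps$. Then $[\Lc,P]=\sum_{i\ge1}X_iP_i+P_0$, with $P_i$ bounded of
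the same order. The inequality
$\frac12\|XPf\|_2^2\le|(\Lc Pf,Pf)|+C\|Pf\|_2^2$ thus bounds $\|XPf\|_2$
uniformly.

The next lemma uses the classical absorption of a quadratic term by a small
oscillation.

\begin{lemma}\label{lem:closure}
Let $K(q,\zeta)$ be a quadratic polynomial in $\zeta$ with smooth coefficients.
Let $f_j\in C^{1,2}(B)$ solve $\Lc f_j+K(q,Xf_j)=0$ and converge locally
uniformly to $f$. Then $f$ is $C^\infty$ and solves the same equation.
\end{lemma}

\begin{proof}
Fix an integer $p\ge2$, a point $q_0\in B$ and a compact neighbourhood of it.
For a cut-off function $\varphi\ge0$ supported there, put
\[
N_1(w)=\sum_{i\ge1}\|\varphi X_iw\|_{2p},\qquad
N_2(w)=\sum_{i\ge1}\|\varphi^2X_i^2w\|_p .
\]
Integrate by parts in $\int X_iw\cdot\varphi^{2p}(X_iw)^{2p-1}$ and apply
H\"older's inequality. If $|w|\le\delta$ on the support of $\varphi$, this gives
\begin{equation}\label{eq:interp}
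N_1(w)^2\le\delta\big(CN_2(w)+C_\varphi N_1(w)\big).
\end{equation}
Take $w=f_j-f(q_0)$. Applying (RS) to $\varphi^2w$ and using the equation, we
get
\[
N_2(w)\le CN_1(w)^2+C_\varphi(1+N_1(w)).
\]
In both inequalities $C$ is independent of $\varphi$ and $j$. Choose the support
of $\varphi$ so small that $\delta C^2\le1/2$ for large $j$, with $\varphi=1$
near $q_0$. Then $N_1(f_j)$ and $N_2(f_j)$ are bounded. Now \eqref{eq:interp},
applied to $f_j-f_l$, shows that $\varphi Xf_j$ is Cauchy in $L^{2p}$. Hence $f$
solves the equation in distributions, and $Xf\in L^p_\loc$ for all $p<\infty$.

In particular $\Lc f\in L^2_\loc$, so $Xf\in W^{\veps,2}_\loc$. Suppose that
$Xf\in W^{s,2}_\loc$ with $s\ge\veps$. Interpolation with $L^p_\loc$ puts $Xf$
locally in the Bessel potential space of order $s-\veps/2$ and some exponent
larger than $2$. The fractional Leibniz rule gives
$K(q,Xf)\in W^{s-\veps/2,2}_\loc$. Therefore $Xf\in W^{s+\veps/2,2}_\loc$.
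Iteration and (H) complete the proof.
\end{proof}

\begin{lemma}\label{lem:uR}
The function $u^R$ is $C^\infty$ on $B$, and $\Lc u^R+H^R(q,Xu^R)=0$ there.
\end{lemma}

\begin{proof}
Let $\psi_j\in C_c^\infty(\Dc;[0,1])$ equal $1$ on compact sets exhausting
$\Dc$. Multiply $b$, $\Sigma$ and $\chi(|\theta|^2/R)$ by $\psi_j$. Lemma
\ref{lem:bounded} applies to the modified data on $\R^d$ and gives $C^{1,2}$
functions $f_j$. For large $j$ they solve the stated equation on $B$. If
$q_j\to q$, the modified states started at $q_j$ converge to $Z^q$ uniformly in
probability, by non-explosion. The drivers are uniformly bounded, so
\eqref{eq:diff1} gives $f_j(q_j)\to u^R(q)$. Thus $f_j\to u^R$ locally
uniformly, and Lemma \ref{lem:closure} applies.
\end{proof}

As $H$ has quadratic growth, there is $\lambda\ge1$ such that, on $B$ and for all
large $R$,
\begin{equation}\label{eq:sub}
\Lc e^{\pm\lambda u^R}
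=e^{\pm\lambda u^R}\Big(\frac{\lambda^2}2|Xu^R|^2\mp\lambda H(q,Xu^R)\Big)
\ge e^{\pm\lambda u^R}\big(|Xu^R|^2-C\big).
\end{equation}

\begin{lemma}\label{lem:locbound}
The function $u$ is locally bounded on $B$.
\end{lemma}

\begin{proof}
By Remark \ref{rem:bounds} we may assume $a>0$.

1. We first show that $e^u\in L^1_\loc(B)$. For $1\le l\le\infty$ let
$B_l=\{q\in B:u(q)\le l\}$, and define a finite measure $\rho_l$ on $B$ by
\[
\int\varphi\,d\rho_l=\int_{B_l}\E\int_t^\tau\varphi(s,\bar Z^q_s)\,ds\,dq .
\]
It\^o's formula gives $\Lc^*\rho_l=-1_{B_l}$. By (H), $\rho_\infty$ has a smooth
density. This density is strictly positive, because at a zero it would have a
minimum, forcing $\Lc^*\rho_\infty\ge0$ there.

Since $u$ is finite a.e., $\rho_l$ increases to $\rho_\infty$. So both
$\rho_\infty-\rho_l$ and its image under $\Lc^*$ tend to zero in every
$L^p_\loc$. By (RS), $\rho_l\to\rho_\infty$ locally uniformly. On a given
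compact set, some $\rho_l$ with $l<\infty$ is therefore bounded below by a
positive constant. By \eqref{eq:key} with $\phi=0$ and $\chi\equiv1$, the
process $e^{u(s,Z_s^q)}$ is a supermartingale for $q\in B_l$. Hence
$\int e^ud\rho_l\le Te^l|B|$, which proves the claim.

2. Let $B'\Subset B$ be a ball and $0\le g\in C_c^\infty(B')$. The function
$Gg(q)=\E\int_t^Tg(s,\bar Z^q_s)ds$ is smooth, and $\Lc Gg=-g$ on $B$. As in
step 1, $\varphi\mapsto\int_BG\varphi$ is a measure with a smooth density on
$B$. By Jensen's inequality, $(Gg)^p\le T^{p-1}G(g^p)$. So
$\|Gg\|_{L^p(B)}\le C\|g\|_p$. For a fixed large $p$, (RS) now gives
$\sup_{B'}Gg\le C\|g\|_p$. Together with It\^o's formula, this shows that
\begin{equation}\label{eq:ABP}
f\in C_c^\infty(B'),\quad\Lc f\ge-g
\quad\Longrightarrow\quad\sup f\le C\|g\|_p .
\end{equation}

3. We conclude with Trudinger's cut-off argument \cite{Tr}. Let
$\varphi\in C_c^\infty(B';[0,1])$, let $j\ge2p\lambda$ be an integer, and put
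$f=\varphi^je^{\lambda u^R}$. The gradient term in \eqref{eq:sub} absorbs the
cross term in $\Lc f$. Hence
\[
\Lc f\ge-C\varphi^{j-2}e^{\lambda u^R}=-Cf^{1-2/j}e^{2\lambda u^R/j}.
\]
By \eqref{eq:ABP} and $0\le u^R\le u$, we obtain
$(\sup f)^{2/j}\le C(\int_{B'}e^u)^{1/p}$. The right side is finite and
independent of $R$. Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of point 3 of Theorem \ref{thm:main}]
Shrink $B$ so that $u$, and hence every $u^R$, is bounded by one constant on
$\bar B$. We show that $u|_B$ is continuous at $q_0=(t_0,y_0)\in B$.

Fix $t_1>t_0$ close to $t_0$. For $f\in C_c^\infty$, the function
$q\mapsto\E f(\bar Z^q_{t_1})$ is annihilated by $\Lc$ on $B\cap\{t<t_1\}$. By
(RS), its local H\"older norms are at most $C\sup|f|$. So the law of
$\bar Z^q_{t_1}$ is continuous at $q_0$ in total variation.

Put $f_\pm(y)=1_B(t_1,y)e^{\pm\lambda u(t_1,y)}$. Apply It\^o's formula and
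\eqref{eq:sub} up to $\tau\wedge t_1$, and let $R\to\infty$. For $q$ near $q_0$
we have $\PP(\tau\le t_1)\le C(t_1-t)$, and therefore
\[
e^{\pm\lambda u(q)}\le\E f_\pm(\bar Z^q_{t_1})+C(t_1-t),
\]
with $C$ independent of $t_1$. It follows that
\[
\limsup_{q\to q_0}e^{\pm\lambda u(q)}
\le\E f_\pm(\bar Z^{q_0}_{t_1})+C(t_1-t_0).
\]
By Proposition \ref{prop:verif}, the process $u(s,Z_s^{q_0})$ is continuous. So
the right side tends to $e^{\pm\lambda u(q_0)}$ as $t_1\downarrow t_0$. The two
signs together give continuity at $q_0$.

By Dini's theorem, $u^R\to u$ locally uniformly on $B$. Lemmas \ref{lem:uR} and
\ref{lem:closure} show that $u|_U$ is a $C^\infty$ solution of \eqref{eq:HJB}.

It remains to identify $\zeta$. On $\Uc$, the function $X_iu$ is the derivative
of $u$ along the flow of $X_i$, so it is Borel. For an initial point
$(t,z)\in\Uc$, It\^o's formula up to $\tau$ gives
$\veps^{-1}\int_t^{t+\veps}\zeta\,dr\to Xu(t,z)$ a.s. Now take any initial point
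of finite value, and fix $s\ge t$. The integral $\int_s^{s+\veps}\zeta\,dr$ is
the covariation of $u(\cdot,Z)$ and $W$ over $[s,s+\veps]$. By the Markov
property, its quotient by $\veps$ tends to $Xu(s,Z_s)$ a.s.\ on
$\{(s,Z_s)\in\Uc\}$. Lebesgue's differentiation theorem and Fubini's theorem
give $\zeta_s=Xu(s,Z_s)$ a.e.\ on that set. This is \eqref{eq:feedback}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
By Nagano's theorem \cite{Nagano}, a Lie algebra of analytic vector fields has
an integral manifold through every point. Apply point 3 of Theorem
\ref{thm:main} with $\Uc=(0,T)\times\Dc$.
\end{proof}

\section{Forward variance models and the critical power}\label{sec:ex}

\begin{example}\label{ex:fv}
Let $E_0$ be the Hilbert space of locally absolutely continuous functions on
$[0,\infty)$ with $|y(0)|^2+\int_0^\infty|dy/dx|^2dx<\infty$. Let $E=E_0^n$, and
let $A=d/dx$ generate the left shift. We interpret $Z^i_t(x)$ as the logarithm of
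the forward variance of asset $i$ for the date $t+x$.

Let $\varrho(t,z)$ be an $n\times m$ matrix with unit rows and
$\varrho\varrho'\ge c\,\mathrm I$, $c>0$. Suppose that $b,\Sigma,\varrho$ and
all their $z$-derivatives are bounded and continuous. For constants
$\lambda_0^i,\lambda_1^i$, put
\[
\sigma^i=e^{z^i(0)/2}\varrho^i,\qquad\mu^i=\lambda^i_0+\lambda^i_1e^{z^i(0)} .
\]
Bergomi's model \cite{Be} is a case with $b,\Sigma,\varrho$ independent of $z$
and $\Sigma$ built from decaying exponentials in $x$. We have
\[
\Pi=\varrho'(\varrho\varrho')^{-1}\varrho,\qquad
\theta=\varrho'(\varrho\varrho')^{-1}\big(e^{-z^i(0)/2}\mu^i\big)_{i\le n}.
\]
So Condition \ref{cA} holds for every $k$, with $\omega=e^{|z|}$. For every
$a<0$ and every horizon, the value function is infinitely Fr\'echet
differentiable in the curves. It solves \eqref{eq:HJB} on
$[0,T]\times\mathrm{Dom}(A)$, and \eqref{eq:feedback} is optimal. The
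correlations may depend on the whole curves, and $\int_0^T|\theta_s|^2ds$ need
not have any exponential moment. If $\mu$ is instead chosen so that
$\theta\in\bigcap_k\Gc^k$ and $\sup_t|\theta|=o(|z|)$, the same conclusions hold
for all powers $a$, by Remark \ref{rem:O}.
\end{example}

\begin{example}\label{ex:sharp}
We show that $\bar a>a$ cannot be replaced by $\bar a=a$ in the definition of
$\Oc_a$. Let $T=3$, $m=2$, $n=1$ and $E=\R\times L^2(0,1)$, with $z=(z_1,z_2)$.
Let $A$ vanish on the first factor. On the second, let it generate the left
shift, with functions extended by zero. Take $\alpha\in C_c^\infty(2,9/4)$ and
$\beta\in C_c^\infty(9/4,5/2)$ with $\int\alpha^2=\int\beta^2=1$. Take
$\varphi\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$. Put
\begin{gather*}
b=0,\qquad\Sigma\,dW=(0,\alpha(t)\mathbf 1\,dW^2),\qquad\sigma=(1,0),\\
\mu=\beta(t)\,\vartheta\Big(z_1,2\int_0^{1/2}z_2\Big),\qquad
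\vartheta(x,y)=y\,\varphi(xy^2-y).
\end{gather*}
Condition \ref{cA} holds for every $k$.

For $t<1$, the initial curve has been shifted out before time $2$. Hence
$\mu_s=\beta(s)\vartheta(z_1,G)$, where $G=\int\alpha\,dW^2$ is standard normal
and is known before $\beta$ becomes nonzero. Conditionally on $W^2$ this is
Merton's problem, so $e^{u_a}=\E\exp(\frac\kappa2\vartheta(z_1,G)^2)$. For
$a=1/2$,
\[
e^{u(t,z)}=\frac1{\sqrt{2\pi}}\int_\R
\exp\Big(\frac{\vartheta(z_1,y)^2-y^2}2\Big)dy .
\]
The integrand is at most $1$. Also, $\vartheta(x,y)\ne0$ forces $|y|\le4$, or
else $x\ne0$ and $|y-1/x|\le4$. Hence $u$ is bounded on $[0,1)\times E$. For
$0<|z_1|\le1$, the integrand equals $1$ on the interval $|y-1/z_1|\le1/2$. This
interval escapes to infinity as $z_1\to0$, and Fatou's lemma on its complement
gives
\[
\liminf_{z_1\to0,\ z_1\ne0}e^{u(t,z_1,z_2)}\ge e^{u(t,0,z_2)}+(2\pi)^{-1/2}.
\]
Thus $u_{1/2}$ is bounded and discontinuous on $[0,1)\times E$. By Theorem
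\ref{thm:main}, $u_a$ is $C^\infty$ in $z$ there for every $a<1/2$, $a\ne0$.

Now replace $L^2(0,1)$ by $\R$, the shift by the identity, and the average of
$z_2$ by $z_2$. Then Condition \ref{cB} holds. Each $\vartheta(z_1,\cdot)$ is
bounded, so $u_a$ is finite everywhere for all $a$. The same computation shows
that $u_{1/2}(t,\cdot)$ is discontinuous at $0$ for $t<1$. So the hypotheses of
point 3 of Theorem \ref{thm:main} do not give continuity across integral
manifolds.
\end{example}

\appendix
\section{Appendix}\label{app}

We prove Lemma \ref{lem:bounded}. The arguments are of a known type. See
\cite{MaS} for the forward equation, and \cite{FT,AIR,BC} for first derivatives
of the backward one. We do not use the gradient formula in the appendix of
\cite{AT}. It omits the derivative of the flow, which is not the identity when
the volatility depends on the state.

A \emph{scale} is a decreasing family of continuously embedded Banach spaces
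$\mathcal X^p$, identified with its intersection $\mathcal X$. A family of
linear or bilinear maps between scales is \emph{bounded} if, uniformly in the
family, each norm of the image is controlled by some norms of the arguments.

\begin{lemma}\label{lem:resolvent}
Let $\Rc(z):\mathcal Y\to\mathcal X$, $z\in E$, be a bounded family of linear
maps. Let $\beta:\mathcal N\times\mathcal X\to\mathcal Y$ be bounded and
bilinear, and let $\nu:E\to\mathcal N$ satisfy
\[
\Rc(\tilde z)f-\Rc(z)f=\Rc(\tilde z)\,\beta\big(\nu(\tilde z)-\nu(z),\Rc(z)f\big),
\qquad f\in\mathcal Y .
\]
If $\nu$ and $f:E\to\mathcal Y$ are $C^j$, then so is $x(z)=\Rc(z)f(z)$. For
$j\ge1$, $\nabla x=\Rc[\nabla f+\beta(\nabla\nu,x)]$.
\end{lemma}

\begin{proof}
We have
\[
x(\tilde z)-x(z)=\Rc(\tilde z)\big[f(\tilde z)-f(z)
+\beta(\nu(\tilde z)-\nu(z),x(z))\big].
\]
This gives continuity. If $j\ge1$, replacing $\Rc(\tilde z)$ by $\Rc(z)$ costs
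$O(|\tilde z-z|^2)$, which gives the formula for $\nabla x$. That formula has
the same form as the definition of $x$, in the scales $L(E,\mathcal Y^p)$ and
$L(E,\mathcal X^p)$ of bounded operators. Induction on $j$, for all scales at
once, finishes the proof.
\end{proof}

\begin{lemma}\label{lem:flow}
Assume \ref{cA}$_1$), and let $\Phi\in\Gc^k$. Then
$z\mapsto\Phi(\cdot,Z^{t,z})$ is $C^k$ into $\Sb$. Its derivatives of orders
$0,\dots,k$ are bounded for $(t,z)$ in bounded sets, and are continuous in
$(t,z)$ on fixed directions. After multiplication by $1_{[t,T]}$, the same holds
in $\Hb$ and in $\Lb$.
\end{lemma}

\begin{proof}
We use the maximal inequality for stochastic convolutions \cite{DZ} and
Gronwall's lemma. They show that $Z^{t,z}\in\Sb^p$ is continuous in $(t,z)$, and
Lipschitz in $z$ uniformly in $t$. If $\Sigma$ is bounded, the factorization
formula and the Burkholder-Davis-Gundy inequality bound the $\Sb^p$ norm of the
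stochastic convolution by $C\sqrt p$. In that case, for some $\veps>0$,
\begin{equation}\label{eq:gauss}
\E\exp\big(\veps\sup_s|Z^{t,z}_s|^2\big)
\quad\text{is bounded for $(t,z)$ in bounded sets.}
\end{equation}
In either case $\omega(Z^{t,z})$ is bounded in $\Sb$ on bounded sets.

If paths converge uniformly, so do their images under a continuous function of
$(s,z)$, because the limit path is compact. The bound on $\omega(Z)$ turns such
convergence in probability into convergence in $\Sb$. With Taylor's formula,
this gives the chain rule: if $z\mapsto Z$ is $C^j$ and $\Phi\in\Gc^j$, then
$\Phi(\cdot,Z)$ is $C^j$.

Put $\nu(z)=(b_z,\Sigma_z)(\cdot,Z)$ and
\[
\beta((\nu^1,\nu^2),x)_s=\int_t^{s\vee t}e^{(s-r)A}
\big(\nu^1_rx_r\,dr+\nu^2_rx_r\,dW_r\big).
\]
Let $\Rc(z)f$ be the solution of $x=f+\beta(\nu(z),x)$. Since $b_z$ and
$\Sigma_z$ are bounded, these operators satisfy the hypotheses of Lemma
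\ref{lem:resolvent}, uniformly in $t$. By the Lipschitz estimate and Taylor's
formula,
\[
Z^{t,z+h}-Z^{t,z}=\Rc(z)\big[e^{(\cdot-t)^+A}h\big]+o(|h|).
\]
This identifies $\nabla Z$. If $Z$ is $C^j$ with $j<k$, then so is $\nu$, and
Lemma \ref{lem:resolvent} shows that $\nabla Z$ is $C^j$. Hence $Z$ is $C^k$.

Each derivative of $Z$ is $\Rc(z)$ applied either to $e^{(\cdot-t)^+A}h$, or to
convolutions of products of lower derivatives with derivatives of $b,\Sigma$.
The bounds follow by induction. So does continuity in $(t,z)$ on fixed
directions, by strong continuity of the semigroup and dominated convergence. The
last assertion of the lemma is then immediate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
1. By Lemma \ref{lem:flow}, the driver \eqref{eq:markov} is $C^k$ in $z$. By
\eqref{eq:diff1}, $z\mapsto(Y,\zeta)$ is locally Lipschitz. Then
\eqref{eq:diff2} shows that it is differentiable, with
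\[
\nabla(Y,\zeta)=\Rc_\nu\big[(\nabla F)(\zeta)\big],\qquad\nu=\Gamma\zeta+g .
\]
The BMO norm of $\nu$ is bounded uniformly in $(t,z)$. So Lemma
\ref{lem:resolvent} applies to $\Rc_\nu$, with
$\beta(\nu,(y,\varsigma))=\nu\cdot\varsigma$. By induction, $(Y,\zeta)$ is
$C^k$. Its derivatives have the form \eqref{eq:fI}, \eqref{eq:terms}. Their
local boundedness and their joint continuity on fixed directions follow by
induction from Lemma \ref{lem:flow} and the resolvent identity. Thus
$u^K\in C^{0,k}$.

2. Fix $(s,z)$ with $s<T$, and put $\Delta W=W_{s+\veps}-W_s$. In every $L^p$,
\[
Z^{s,z}_{s+\veps}=e^{\veps A}z+\Sigma(s,z)\Delta W+o(\sqrt\veps).
\]
The probability of leaving a given neighbourhood of $z$ before $s+\veps$ is
$O(\veps^j)$ for every $j$. Since $u^K$ is bounded and in $C^{0,1}$, Taylor's
formula at $e^{\veps A}z$ gives
\[
\veps^{-1}\E\big[u^K(s+\veps,Z^{s,z}_{s+\veps})\Delta W\big]\to Xu^K(s,z).
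\]
On the other hand, \eqref{eq:BSDE} shows that
$\veps^{-1}\E[Y_{s+\veps}\Delta W|\Fc_s]\to\zeta_s$ in $L^1(ds\,d\PP)$. The
Markov property identifies the two limits, so $\zeta_s=Xu^K(s,Z_s)$.

3. Let $k\ge2$ and $z\in\mathrm{Dom}(A)$. The increment
$\Delta Z=Z^{s,z}_{s+\veps}-z$ satisfies $\E\Delta Z=\veps(Az+b(s,z))+o(\veps)$,
and $\Delta Z=\Sigma(s,z)\Delta W+o(\sqrt\veps)$ in every $L^p$. By step 2,
\[
u^K(s,z)=\E\Big[u^K(s+\veps,z+\Delta Z)
+\int_s^{s+\veps}K\big(r,Z_r,Xu^K(r,Z_r)\big)dr\Big].
\]
Expand $u^K(s+\veps,\cdot)$ to second order at $z$. The event on which $Z$
leaves a neighbourhood of $z$ contributes $o(\veps)$, because $\zeta\in\Hb$. We
find that the right derivative of $u^K(\cdot,z)$ exists and is given by the
asserted equation. Both this right derivative and $u^K(\cdot,z)$ are continuous.
Hence $u^K(\cdot,z)$ is $C^1$.
\end{proof}

\end{document}
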